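\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\usepackage[authoryear]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cG}{\mathcal{G}_n}
\newcommand{\sat}{\mathrm{sat}}
\newcommand{\sfe}{\mathrm{sfe}}
\newcommand{\ts}{\mathrm{2s}}
\newcommand{\dto}{\overset{d}{\to}}
\newcommand{\pto}{\overset{p}{\to}}

\begin{document}

\title{A Short Proof of Asymptotic Normality under Covariate-Adaptive
Randomization with Imperfect Compliance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives an elementary proof of the main theorem of \citet{BG}, which
finds the limiting distribution of the ``fully saturated'' instrumental variable
(IV) estimator of the local average treatment effect (LATE) under
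covariate-adaptive randomization (CAR). We keep their assumptions and recover
their variance formula term by term.

The proof adapts a coupling of H\'ajek. After participants are relabeled within
strata, any CAR design agrees with independent coin tosses on all but a vanishing
fraction of the sample, and a one-line variance calculation shows that the
disagreements do not matter. The theorem then follows from one application of the
central limit theorem for i.i.d.\ real random variables. No partial sum process,
conditional central limit theorem, or proof of asymptotic independence is needed.
A brief extension gives the companion theorems for the ``strata fixed effects''
and ``two sample'' estimators.
\end{abstract}

\noindent KEYWORDS: Covariate-adaptive randomization, imperfect compliance,
saturated regression, coupling.

\noindent JEL classification codes: C12, C14

\section{Introduction}

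This paper revisits the limit theory of \citet{BG} for a randomized controlled
trial (RCT) that uses covariate-adaptive randomization (CAR). Participants are
grouped into finitely many strata, and the design controls the share assigned to
treatment in each. Compliance is imperfect, so a participant's treatment decision
$D$ can differ from the assignment $A$. Writing $Y(d)$ for potential outcomes and
$D(a)$ for potential decisions, the target is the local average treatment effect
(LATE) of \citet{IA},
\begin{equation*}
\beta~\equiv~E[Y(1)-Y(0)\mid D(0)=0,\ D(1)=1].
\end{equation*}
The main result of \citet{BG}, their Theorem 3.1, says that the estimator of
$\beta$ from a ``fully saturated'' instrumental variable (IV) regression is
asymptotically normal, with an explicit five-term variance. The difficulty is
that the assignments can be strongly dependent. All that is known about them is
that they are exogenous given the strata and that the treated shares converge, at
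no particular rate.

Our proof, described in Section \ref{sec:SAT}, trades the given design for an
i.i.d.\ one. Give each participant an independent uniform lottery number. In each
stratum, keep the number of treatment slots chosen by the design, but hand them to
the participants with the lowest numbers. This does not change the distribution of
the estimator. Now compare with the design that treats everyone whose number is
below the target share. That design produces i.i.d.\ data. In each stratum the two
treated groups are nested and have nearly the same size, so Chebyshev's inequality
lets us pass from one to the other. What remains is a single sum of i.i.d.\ terms.
Sections \ref{sec:SFE} and \ref{sec:2S} use the same construction for the other
two estimators in \citet{BG}.

The earlier proofs that we know of separate the variation within strata from the
variation in the strata sizes. They prove a central limit theorem (CLT) for each
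part and then show that the limits are independent. There are two ways of doing
so. The first, due to \citet{BCS18,BCS19}, sorts the sample by stratum and
assignment and studies partial sums with random endpoints. \citet{BG} follow it:
their Lemma A.4 derives the joint limit of $8|\cS|$ statistics, where $\cS$ is the
set of strata, and they then expand each stratum's coefficient and weight. The
second, used under perfect compliance by \citet{YYS} and \citet{Bannick}, applies
a CLT for triangular arrays conditionally on the strata and assignments; see
\citet[Lemma D.7]{MAIC} for a recent version with stratum-specific target shares.
The shortest existing route to the theorem that we know of is to apply this second
argument to the transformed outcome $Y-\beta D$. We compare our proof with that
route in Section \ref{sec:SAT}.

Several ingredients are borrowed. The transformed outcome is standard in IV
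analysis. It appears in \citet{JLTZ}, who obtain a compact form of the variance
under CAR assuming four moments, and in \citet{BGST} for matched pairs; see also
\citet{AHL} for earlier work on IV estimators under CAR. The freedom to relabel
participants within strata is used by \citet{BCS18}. The comparison of a sample of
fixed size with a nested Bernoulli sample is due to \citet{H60,H61}, and
approximations of this kind are used for stratified finite populations, for
example by \citet{TRM}. Our contribution is to apply H\'ajek's comparison to an
arbitrary CAR design with sampled participants, where it turns both sources of
variation into one i.i.d.\ sum.

Section \ref{sec:setup} sets out the model. Sections \ref{sec:SAT}--\ref{sec:2S}
state the three theorems, and Section \ref{sec:concl} concludes. The proofs are in
the appendix and use no result from the papers above.

\section{Setup and notation}\label{sec:setup}

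We adopt the model of \citet{BG}. Participant $i=1,\dots,n$ is described by
$W_i\equiv(Y_i(1),Y_i(0),D_i(0),D_i(1),Z_i)$, where $D_i(a)\in\{0,1\}$. The
covariates $Z_i$ determine a stratum $S_i\equiv S(Z_i)$ in a finite set $\cS$.
Given the assignment $A_i\in\{0,1\}$, we observe $D_i=D_i(A_i)$ and
$Y_i=Y_i(D_i)$. A superscript $(n)$ collects a variable over the sample, and we
drop the index $i$ in population moments. The events that $(D(0),D(1))$ equals
$(0,1)$, $(1,1)$, and $(0,0)$ are written $C$ (complier), $AT$ (always taker), and
$NT$ (never taker). Let $p(s)\equiv P(S=s)$ and
$\pi_{D(a)}(s)\equiv P(D(a)=1|S=s)$.

\begin{assumption}\label{ass:1}
The vectors $W_1,\dots,W_n$ are i.i.d. For all $d\in\{0,1\}$ and $s\in\cS$,
\textup{(a)} $E[Y(d)^2]<\infty$, \textup{(b)} $p(s)>0$,
\textup{(c)} $P(D(1)\geq D(0))=1$, and
\textup{(d)} $\pi_C(s)\equiv\pi_{D(1)}(s)-\pi_{D(0)}(s)>0$.
\end{assumption}

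By part (c), the types $C$, $AT$, and $NT$ have shares $\pi_C(s)$,
$\pi_{D(0)}(s)$, and $1-\pi_{D(1)}(s)$ in stratum $s$. In particular,
$P(C)=\sum_{s}p(s)\pi_C(s)>0$.

Turning to the design, suppose stratum $s$ has $n(s)$ participants, of whom
$n_A(s)$ have $A_i=1$. Put $\hat p(s)\equiv n(s)/n$ and
$\hat\pi_A(s)\equiv n_A(s)/n(s)$. Ratios with a zero denominator are set to zero.

\begin{assumption}\label{ass:2}
\textup{(a)} $W^{(n)}\perp A^{(n)}\mid S^{(n)}$.
\textup{(b)} For each $s\in\cS$, $\hat\pi_A(s)\pto\pi_A(s)$ for a constant
$\pi_A(s)\in(0,1)$.
\end{assumption}

These two assumptions are all that the main theorem requires. The next one
implies Assumption \ref{ass:2} and is used only in Sections \ref{sec:SFE} and
\ref{sec:2S}.

\begin{assumption}\label{ass:3}
\textup{(a)} $W^{(n)}\perp A^{(n)}\mid S^{(n)}$.
\textup{(b)} For some constants $\tau(s)\in[0,1]$, the conditional law of
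$(\sqrt n(\hat\pi_A(s)-\pi_A(s)):s\in\cS)$ given $S^{(n)}$ converges weakly, in
probability, to that of independent centered normals with variances
$\tau(s)\pi_A(s)(1-\pi_A(s))/p(s)$.
\textup{(c)} The targets $\pi_A(s)$ have a common value $\pi_A\in(0,1)$.
\end{assumption}

We call $\{i:A_i=a,S_i=s\}$ a \emph{cell}. Under Assumptions \ref{ass:1} and
\ref{ass:2}, every cell is nonempty with probability approaching one (w.p.a.1).
For any variable $X$, let $\bar X(a,s)$ be its average over that cell, and define
the stratified difference in means
\begin{equation*}
\hat\Delta(X)~\equiv~\sum_{s\in\cS}\hat p(s)\,(\bar X(1,s)-\bar X(0,s)).
\end{equation*}

\section{``Fully saturated'' (SAT) IV regression}\label{sec:SAT}

The SAT regression has outcome $Y_i$, regressors
$(1[S_i=s],D_i1[S_i=s]:s\in\cS)$, and instruments
$(1[S_i=s],A_i1[S_i=s]:s\in\cS)$. Call the IV coefficients
$(\hat\gamma_\sat(s),\hat\beta_\sat(s):s\in\cS)$; they may be defined arbitrarily
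when the normal equations are singular. The LATE estimator weights the slopes by
estimated complier shares:
\begin{equation}\label{eq:sat}
\hat\beta_\sat~\equiv~
\frac{\sum_{s\in\cS}\hat P(S=s,C)\,\hat\beta_\sat(s)}{\sum_{s\in\cS}\hat P(S=s,C)},
\qquad
\hat P(S=s,C)~\equiv~\hat p(s)(\bar D(1,s)-\bar D(0,s)).
\end{equation}
To display its variance, we abbreviate
\begin{align*}
\delta(s)&~\equiv~E[Y(1)-Y(0)|C,S=s]-\beta,\\
g_1(s)&~\equiv~E[Y(1)|C,S=s]-E[Y(1)|AT,S=s],\\
g_0(s)&~\equiv~E[Y(0)|C,S=s]-E[Y(0)|NT,S=s],\\
w(s)&~\equiv~\pi_{D(0)}(s)V[Y(1)|AT,S=s]+(1-\pi_{D(1)}(s))V[Y(0)|NT,S=s].
\end{align*}
If a stratum has no always takers or no never takers, the moments of the missing
type may be given any finite values, since they receive zero weight below. We read
$N(0,0)$ as a point mass.

\begin{theorem}[SAT main result; Theorem 3.1 of Bugni and Gao]\label{thm:SAT}
Under Assumptions \ref{ass:1} and \ref{ass:2},
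\begin{equation*}
\sqrt n(\hat\beta_\sat-\beta)~\dto~N(0,V_\sat),\qquad
V_\sat\equiv V^\sat_{Y,1}+V^\sat_{Y,0}+V^\sat_{D,1}+V^\sat_{D,0}+V^\sat_H,
\end{equation*}
where
\begin{align*}
V^\sat_{Y,1}&\equiv\frac1{P(C)^2}\sum_{s\in\cS}\frac{p(s)}{\pi_A(s)}
\Big[w(s)+\pi_C(s)V[Y(1)|C,S=s]
+\frac{\pi_{D(0)}(s)\pi_C(s)}{\pi_{D(1)}(s)}g_1(s)^2\Big],\\
V^\sat_{Y,0}&\equiv\frac1{P(C)^2}\sum_{s\in\cS}\frac{p(s)}{1-\pi_A(s)}
\Big[w(s)+\pi_C(s)V[Y(0)|C,S=s]
+\frac{(1-\pi_{D(1)}(s))\pi_C(s)}{1-\pi_{D(0)}(s)}g_0(s)^2\Big],\\
V^\sat_{D,1}&\equiv\frac1{P(C)^2}\sum_{s\in\cS}
\frac{p(s)(1-\pi_{D(1)}(s))}{\pi_A(s)\pi_{D(1)}(s)}
\big[\pi_{D(1)}(s)(\delta(s)+g_0(s))-\pi_{D(0)}(s)g_1(s)\big]^2,\\
V^\sat_{D,0}&\equiv\frac1{P(C)^2}\sum_{s\in\cS}
\frac{p(s)\pi_{D(0)}(s)}{(1-\pi_A(s))(1-\pi_{D(0)}(s))}
\big[(1-\pi_{D(0)}(s))(\delta(s)-g_1(s))+(1-\pi_{D(1)}(s))g_0(s)\big]^2,\\
V^\sat_H&\equiv\frac1{P(C)^2}\sum_{s\in\cS}p(s)\pi_C(s)^2\delta(s)^2.
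\end{align*}
\end{theorem}

We make three comments on the proof. First, it has a single probabilistic
ingredient. With $U_i\equiv Y_i-\beta D_i$, the normal equations give the exact
identity $\hat\beta_\sat-\beta=\hat\Delta(U)/\hat\Delta(D)$ w.p.a.1. Lemma
\ref{lem:clt}, the lottery argument, handles both the numerator and the
denominator. Lemma \ref{lem:var} then obtains the five terms from the law of total
variance: $V^\sat_{Y,a}$ and $V^\sat_{D,a}$ come from the variation of $U$ within
and between the groups $D(a)=1$ and $D(a)=0$. The identity in that lemma was
reported, with the derivation omitted, by \citet[Section 5]{JLTZ}.

Second, we can say exactly what is saved relative to the conditional argument
described in the introduction. That argument must (i) verify the hypotheses of a
CLT for an array with random weights, (ii) pass from conditional laws with random
variances to a fixed normal limit, (iii) apply a second CLT to the strata sizes,
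and (iv) prove that the two limits hold jointly and are independent. In place of
these four steps we use a relabeling, the second moment in \eqref{eq:key}, and the
scalar i.i.d.\ CLT. The two sources of variation sit in the same i.i.d.\ summand,
so it is enough that they are uncorrelated.

Third, the proof explains why the limit depends on the design only through its
targets: all designs with the same targets are compared with the same coin tosses.
The two assignments may disagree for many more than $\sqrt n$ participants. This
is harmless because, in \eqref{eq:T}, assignments multiply only centered terms.
For the same reason, no rate is needed in Assumption \ref{ass:2}(b).

\section{``Strata fixed effects'' (SFE) IV regression}\label{sec:SFE}

Let $\hat\beta_\sfe$ be the coefficient on $D_i$ when $Y_i$ is regressed on $D_i$
and the strata indicators, with $A_i$ as the instrument for $D_i$. For
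$k:\cS\to\mathbb R$, put
\begin{equation*}
\kappa(k)~\equiv~\frac{1}{\pi_A(1-\pi_A)}\sum_{s\in\cS}p(s)\tau(s)k(s)^2 .
\end{equation*}

\begin{theorem}[SFE main result; Theorem 4.1 of Bugni and Gao]\label{thm:SFE}
Under Assumptions \ref{ass:1} and \ref{ass:3},
\begin{equation*}
\sqrt n(\hat\beta_\sfe-\beta)~\dto~N\big(0,\,V_\sat+\kappa(k_\sfe)/P(C)^2\big),
\qquad k_\sfe(s)\equiv(1-2\pi_A)\pi_C(s)\delta(s).
\end{equation*}
\end{theorem}

The extra variance arises because this regression weights the strata using their
realized treated shares. The lottery preserves those shares, so their contribution
can be added to the i.i.d.\ sum afterwards. Unlike Theorem \ref{thm:SAT}, this
does take a short joint convergence argument, given in Lemma \ref{lem:joint}.

\section{``Two sample'' (2S) IV regression}\label{sec:2S}

Let $\hat\beta_\ts$ be defined like $\hat\beta_\sfe$, but with a single intercept
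in place of the strata indicators. Put
\begin{align*}
\gamma(s)~\equiv~{}&\pi_{D(1)}(s)E[Y(0)|C,S=s]-\pi_{D(0)}(s)E[Y(1)|C,S=s]\\
&+\pi_{D(0)}(s)E[Y(1)|AT,S=s]+(1-\pi_{D(1)}(s))E[Y(0)|NT,S=s].
\end{align*}

\begin{theorem}[2S main result; Theorem 5.1 of Bugni and Gao]\label{thm:2S}
Under Assumptions \ref{ass:1} and \ref{ass:3},
\begin{equation*}
\sqrt n(\hat\beta_\ts-\beta)~\dto~N\big(0,\,V_\sat+\kappa(k_\ts)/P(C)^2\big),
\end{equation*}
where
\begin{align*}
k_\ts(s)~\equiv~{}&\gamma(s)
+\big((1-\pi_A)\pi_{D(1)}(s)+\pi_A\pi_{D(0)}(s)\big)\delta(s)\\
&-\sum_{\tilde s\in\cS}p(\tilde s)\Big[\gamma(\tilde s)
+\big(\pi_A\pi_{D(1)}(\tilde s)+(1-\pi_A)\pi_{D(0)}(\tilde s)\big)
\delta(\tilde s)\Big].
\end{align*}
\end{theorem}

The numerator of this estimator differs from that of $\hat\beta_\sfe$ by a sample
covariance across strata, so the same lemma applies.

\section{Conclusions}\label{sec:concl}

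This paper proves the main theorem of \citet{BG}, under its original assumptions,
by comparing an arbitrary CAR design with independent coin tosses. The only limit
theorems used are the law of large numbers and the CLT for i.i.d.\ variables,
together with the usual rules for convergence in probability. The same comparison
gives their limit theorems for the SFE and 2S estimators. We have not revisited
their results on variance estimation or on the design of an RCT.

\appendix
\section{Appendix}

\subsection{Additional notation}

A \emph{response} is a variable of the form $X_i=X_i(A_i)$, where $X_i(0)$ and
$X_i(1)$ are fixed square-integrable functions of $W_i$. Examples are $D_i$,
$D_i1[S_i=s]$, and $U_i=Y_i-\beta D_i$, for which
$U_i(a)=Y_i(D_i(a))-\beta D_i(a)$. For the response under discussion, we write
\begin{gather*}
m_a(s)\equiv E[X(a)|S=s],\qquad \sigma_a^2(s)\equiv V[X(a)|S=s],\qquad
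\varepsilon_i(a)\equiv X_i(a)-m_a(S_i),\\
\theta\equiv E[X(1)-X(0)],\qquad h(s)\equiv m_1(s)-m_0(s)-\theta,\\
v\equiv\sum_{s\in\cS}p(s)\Big[\frac{\sigma_1^2(s)}{\pi_A(s)}
+\frac{\sigma_0^2(s)}{1-\pi_A(s)}+h(s)^2\Big].
\end{gather*}

\subsection{Auxiliary results}

\begin{lemma}\label{lem:clt}
Under Assumptions \ref{ass:1} and \ref{ass:2}, every response satisfies
$\sqrt n(\hat\Delta(X)-\theta)\dto N(0,v)$. In particular,
$\hat\Delta(X)\pto\theta$.
\end{lemma}

\begin{proof}
For $b\in\{0,1\}^n$ and $r:\cS\to[0,1]$, let
\begin{equation}\label{eq:T}
T_n(b,r)~\equiv~\frac1{\sqrt n}\sum_{i=1}^n\Big[h(S_i)
+\frac{b_i}{r(S_i)}\,\varepsilon_i(1)
-\frac{1-b_i}{1-r(S_i)}\,\varepsilon_i(0)\Big].
\end{equation}
When no cell is empty, and hence w.p.a.1,
$\sqrt n(\hat\Delta(X)-\theta)=T_n(A^{(n)},\hat\pi_A)$.

Draw $\xi_1,\dots,\xi_n$ i.i.d.\ uniform on $[0,1]$, independently of
$(W^{(n)},A^{(n)})$, and set
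\begin{equation*}
\tilde A_i\equiv
1[\xi_i\text{ is among the $n_A(S_i)$ smallest draws in stratum }S_i],
\qquad B_i\equiv1[\xi_i\leq\pi_A(S_i)].
\end{equation*}
The lemma follows once we justify the chain
\begin{equation*}
T_n(A^{(n)},\hat\pi_A)~\overset{d}{=}~T_n(\tilde A^{(n)},\hat\pi_A)
~=~T_n(B^{(n)},\pi_A)+o_p(1)~\dto~N(0,v).
\end{equation*}
Let $\cG\equiv\sigma(S^{(n)},A^{(n)},\xi^{(n)})$, which determines $\hat\pi_A$ and
all three assignment vectors. By Assumption \ref{ass:2}(a), $W^{(n)}$ has the same
law given $\cG$ as given $S^{(n)}$. Thus, given $\cG$, the $W_i$ are independent,
and those in stratum $s$ have the law of $W$ given $S=s$.

\underline{Step 1.} Given $\cG$, the vector $\tilde A^{(n)}$ is obtained from
$A^{(n)}$ by a fixed permutation within strata. Such a permutation preserves the
conditional law of $W^{(n)}$. Hence $T_n(A^{(n)},\hat\pi_A)$ and
$T_n(\tilde A^{(n)},\hat\pi_A)$ have the same law given $\cG$.

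\underline{Step 2.} In $T_n(\tilde A^{(n)},\hat\pi_A)-T_n(B^{(n)},\pi_A)$ the
terms $h(S_i)$ cancel, leaving one sum for each stratum and arm. Fix $s$, and
write $\pi\equiv\pi_A(s)$, $x\equiv\hat\pi_A(s)$, and $y$ for the share of stratum
$s$ with $B_i=1$. Then $x\pto\pi$ by Assumption \ref{ass:2}(b), and $y\pto\pi$ by
the law of large numbers. The sum for the treated arm is
\begin{equation*}
\rho_n~\equiv~\frac1{\sqrt n}\sum_{i:S_i=s}
\Big(\frac{\tilde A_i}{x}-\frac{B_i}{\pi}\Big)\varepsilon_i(1).
\end{equation*}
Both rules treat the lowest draws in the stratum, so the share treated by both is
$\min\{x,y\}$. Given $\cG$, the $\varepsilon_i(1)$ are independent and centered.
Therefore, when no cell is empty,
\begin{equation}\label{eq:key}
E[\rho_n^2|\cG]
=\frac{\sigma_1^2(s)}{n}\sum_{i:S_i=s}
\Big(\frac{\tilde A_i}{x}-\frac{B_i}{\pi}\Big)^2
=\sigma_1^2(s)\,\hat p(s)
\Big(\frac1x-\frac{2\min\{x,y\}}{x\pi}+\frac y{\pi^2}\Big)~\pto~0 .
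\end{equation}
By Chebyshev's inequality and bounded convergence,
$P(|\rho_n|>\eta)\leq E[\min\{1,E[\rho_n^2|\cG]/\eta^2\}]\to0$ for every $\eta>0$.
The control groups are nested too, so the same calculation covers the control arm,
with $(\sigma_0^2,1-x,1-y,1-\pi)$ in place of $(\sigma_1^2,x,y,\pi)$.

\underline{Step 3.} The $i$th summand of $T_n(B^{(n)},\pi_A)$ is a fixed function
of $(W_i,\xi_i)$, so the summands are i.i.d. Their three terms are centered and
uncorrelated, because $E[h(S_i)]=0$, $E[\varepsilon_i(a)|S_i,B_i]=0$, and
$B_i(1-B_i)=0$. Since $P(B_i=1|W_i)=\pi_A(S_i)$, the variances of the three terms
add up to $v$. The i.i.d.\ CLT gives $T_n(B^{(n)},\pi_A)\dto N(0,v)$.
\end{proof}

\begin{lemma}\label{lem:var}
Under Assumption \ref{ass:1}, the response $U$ has $\theta=0$,
$h(s)=\pi_C(s)\delta(s)$, and $v=P(C)^2V_\sat$.
\end{lemma}

\begin{proof}
Almost surely, $U(1)-U(0)=(Y(1)-Y(0)-\beta)1[C]$. This gives $\theta$ and $h$, and
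shows that $h$ contributes $P(C)^2V_H^\sat$ to $v$.

Now condition on $S=s$ and suppress $s$. A mixture of two laws with weights
$q,1-q$, means $\mu,\mu'$, and variances $\nu,\nu'$ has variance
$q\nu+(1-q)\nu'+q(1-q)(\mu-\mu')^2$. Splitting $U(a)$ according to $D(a)$ yields
\begin{equation}\label{eq:split}
\sigma_a^2=\big\{\pi_{D(a)}V[Y(1)|D(a)=1]+(1-\pi_{D(a)})V[Y(0)|D(a)=0]\big\}
+\pi_{D(a)}(1-\pi_{D(a)})\,e_a^2,
\end{equation}
where $e_a\equiv E[Y(1)|D(a)=1]-E[Y(0)|D(a)=0]-\beta$. Up to null sets,
$\{D(1)=0\}=NT$ and $\{D(0)=1\}=AT$, while $\{D(1)=1\}=C\cup AT$ and
$\{D(0)=0\}=C\cup NT$. Splitting these two unions by type yields
\begin{gather*}
\pi_{D(1)}V[Y(1)|D(1)=1]=\pi_CV[Y(1)|C]+\pi_{D(0)}V[Y(1)|AT]
+\frac{\pi_{D(0)}\pi_C}{\pi_{D(1)}}g_1^2,\\
(1-\pi_{D(0)})V[Y(0)|D(0)=0]=\pi_CV[Y(0)|C]+(1-\pi_{D(1)})V[Y(0)|NT]
+\frac{(1-\pi_{D(1)})\pi_C}{1-\pi_{D(0)}}g_0^2,\\
e_1=\delta+g_0-\frac{\pi_{D(0)}}{\pi_{D(1)}}g_1,\qquad
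e_0=\delta-g_1+\frac{1-\pi_{D(1)}}{1-\pi_{D(0)}}g_0 .
\end{gather*}
All denominators are at least $\pi_C>0$. By the first two lines, the term in
braces in \eqref{eq:split} contributes $P(C)^2V^\sat_{Y,a}$ to $v$. By the third,
the last term in \eqref{eq:split} contributes $P(C)^2V^\sat_{D,a}$.
\end{proof}

\subsection{Proof of the result in Section \ref{sec:SAT}}

\begin{proof}[Proof of Theorem \ref{thm:SAT}]
By Lemma \ref{lem:clt},
$\hat P(S=s,C)=\hat\Delta(D1[S=s])\pto p(s)\pi_C(s)>0$. Hence
$\hat\Delta(D)\pto P(C)$, and w.p.a.1 all cells are nonempty and
$\bar D(1,s)\neq\bar D(0,s)$ for every $s$. We work on that event.

The IV normal equations say that the residuals sum to zero in every cell, that is,
$\bar Y(a,s)=\hat\gamma_\sat(s)+\hat\beta_\sat(s)\bar D(a,s)$. They have a unique
solution, and subtracting the two equations for stratum $s$ gives
$\hat P(S=s,C)\hat\beta_\sat(s)=\hat p(s)(\bar Y(1,s)-\bar Y(0,s))$. By
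\eqref{eq:sat}, $\hat\beta_\sat=\hat\Delta(Y)/\hat\Delta(D)$. Therefore
\begin{equation*}
\sqrt n(\hat\beta_\sat-\beta)~=~\frac{\sqrt n\,\hat\Delta(U)}{\hat\Delta(D)}
~\dto~N(0,V_\sat),
\end{equation*}
where the equality holds because $\hat\Delta$ is linear, and the convergence holds
by Lemmas \ref{lem:clt} and \ref{lem:var} and Slutsky's theorem.
\end{proof}

\subsection{Proofs of the results in Sections \ref{sec:SFE} and \ref{sec:2S}}

Nothing below is needed for Theorem \ref{thm:SAT}. We use two preliminary facts.
Assumption \ref{ass:3} gives $\hat\pi_A(s)-\pi_A=O_p(n^{-1/2})$. Also, Lemma
\ref{lem:clt} applied to $X1[A=a,S=s]$ gives $\bar X(a,s)\pto m_a(s)$ for every
response $X$. For $k:\cS\to\mathbb R$, define
\begin{equation*}
L_n(k)~\equiv~\frac{\sqrt n}{\pi_A(1-\pi_A)}
\sum_{s\in\cS}p(s)k(s)(\hat\pi_A(s)-\pi_A).
\end{equation*}

\begin{lemma}\label{lem:joint}
Under Assumptions \ref{ass:1} and \ref{ass:3},
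$\sqrt n\,\hat\Delta(U)+L_n(k)\dto N(0,P(C)^2V_\sat+\kappa(k))$.
\end{lemma}

\begin{proof}
Since $L_n(k)$ is $\cG$-measurable, Steps 1 and 2 in the proof of Lemma
\ref{lem:clt} let us replace $\sqrt n\,\hat\Delta(U)$ by
$T_n^*\equiv T_n(B^{(n)},\pi_A)$. This is a function of $(W^{(n)},\xi^{(n)})$,
which is independent of $A^{(n)}$ given $S^{(n)}$. So, for $t\in\mathbb R$,
\begin{equation*}
E\big[e^{\mathrm it(T_n^*+L_n(k))}\big]
=E\big[e^{\mathrm itT_n^*}E[e^{\mathrm itL_n(k)}|S^{(n)}]\big]
\overset{(1)}{=}E\big[e^{\mathrm itT_n^*}\big]e^{-t^2\kappa(k)/2}+o(1)
\overset{(2)}{\to}e^{-t^2(P(C)^2V_\sat+\kappa(k))/2},
\end{equation*}
where (1) uses Assumption \ref{ass:3}(b)--(c) and bounded convergence, and (2)
uses Step 3 and Lemma \ref{lem:var}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:SFE}]
Let $M_\sfe(X)\equiv n^{-1}\sum_i(A_i-\hat\pi_A(S_i))X_i$. When no cell is empty,
\begin{align*}
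M_\sfe(X)&=\sum_{s\in\cS}\hat p(s)\hat\pi_A(s)(1-\hat\pi_A(s))
(\bar X(1,s)-\bar X(0,s))\\
&=\pi_A(1-\pi_A)\hat\Delta(X)+\sum_{s\in\cS}\hat p(s)(\hat\pi_A(s)-\pi_A)
(1-\pi_A-\hat\pi_A(s))(\bar X(1,s)-\bar X(0,s)).
\end{align*}
By Lemma \ref{lem:var}, $\bar U(1,s)-\bar U(0,s)\pto\pi_C(s)\delta(s)$. Taking
$X=U$ and $X=D$ therefore gives
\begin{equation}\label{eq:M}
\frac{\sqrt n\,M_\sfe(U)}{\pi_A(1-\pi_A)}
=\sqrt n\,\hat\Delta(U)+L_n(k_\sfe)+o_p(1),
\qquad \frac{M_\sfe(D)}{\pi_A(1-\pi_A)}\pto P(C).
\end{equation}
Eliminating the intercepts from the normal equations shows that
$\hat\beta_\sfe-\beta=M_\sfe(U)/M_\sfe(D)$ w.p.a.1. Lemma \ref{lem:joint} and
Slutsky's theorem finish the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:2S}]
Write $\bar X$ and $\bar X(s)$ for the averages of $X$ over the sample and over
stratum $s$, and let $M_\ts(X)\equiv n^{-1}\sum_i(A_i-\bar A)X_i$. Then
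$\hat\beta_\ts-\beta=M_\ts(U)/M_\ts(D)$ whenever $M_\ts(D)\neq0$. Since
$\bar A=\sum_s\hat p(s)\hat\pi_A(s)$ and $\bar X=\sum_s\hat p(s)\bar X(s)$,
\begin{equation*}
M_\ts(X)-M_\sfe(X)=\sum_{s\in\cS}\hat p(s)(\hat\pi_A(s)-\bar A)\bar X(s)
=\sum_{s\in\cS}\hat p(s)(\hat\pi_A(s)-\pi_A)(\bar X(s)-\bar X).
\end{equation*}
For $X=D$ this is $o_p(1)$. For $X=U$ we have
$\bar U(s)\pto m(s)\equiv\pi_Am_1(s)+(1-\pi_A)m_0(s)$. Thus \eqref{eq:M} holds for
$M_\ts$, with $k_\sfe(s)=(1-2\pi_A)(m_1(s)-m_0(s))$ replaced by
\begin{equation*}
k_\sfe(s)+m(s)-E[m(S)]~=~(1-\pi_A)m_1(s)+\pi_Am_0(s)-E[m(S)].
\end{equation*}
Averaging $U(a)$ over the three types gives
$m_a(s)=\gamma(s)+\pi_{D(a)}(s)\delta(s)$, so this expression equals $k_\ts(s)$.
Lemma \ref{lem:joint} and Slutsky's theorem again finish the proof.
\end{proof}

\end{document}
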